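# Distributed Subgradient Optimization over One-Bit Links with Byzantine Attack: Polynomial Time on Unknown Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimization when links carry one bit per round, agents know only their neighbors, and up to $F$ agents may send arbitrary, different messages to different neighbors. Such attackers can exhaust the bandwidth of the other agents, who cannot tell which of the messages they relay are forged. The classical method for unknown networks, flooding along all paths, then takes exponential time. We give a deterministic algorithm that establishes reliable broadcast in polynomially many rounds on every $100F$-connected graph. It uses no cryptography and no knowledge of the topology. Connectivity $2F+1$ is necessary even with unlimited bandwidth, so the number of attackers tolerated is optimal up to a constant factor. As a consequence, a quantized subgradient method approaches the smallest achievable neighborhood of the optimal solution in polynomial time, whatever the size of the attack.

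## I. Introduction

Sensor networks, power systems and distributed learning all require agents that hold private costs to solve

$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x) \tag{1}$$

by exchanging messages with their neighbors. Emiola and Enyioha [1] drew attention to attackers that do two kinds of harm at once: they falsify information, and they use up the bandwidth that the other agents need. For strongly convex costs, [1] gives an error bound that grows with the size of the attack vector. It leaves general convex costs open. The question behind that work is whether scarce bandwidth makes a network less resilient. Can attackers that a network would survive with unlimited bandwidth stall it when its links are thin?

Earlier methods fall into three groups. Local filters [2]–[5] send short messages, but need robustness or spectral conditions that connectivity does not imply. For example, two cliques joined by a perfect matching form an $n/2$-connected graph, yet a filter that discards extreme values passes nothing between the cliques.

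Methods in the second group need only $(2F+1)$-connectivity, which is necessary for reliable broadcast [6]. They assume that the graph is known [6], [7].

Methods in the third group remove this assumption by relaying a copy of each message along every path [8]. Multi-hop filters also relay path by path [9]. The number of paths is exponential, and attackers can invent more. Pruning rules help in practice [10], and topology discovery [11], [12] can confine the flooding to an initial stage, but that stage remains expensive.

Network coding is efficient when the number of corrupted packets is bounded [13], for instance when an attacker must send the same packet to all its neighbors [14]. Broadcast against a bounded number of faulty links is studied in [15]. In our setting each attacker controls up to $n-1$ links independently, so these results do not apply.

### A. Contributions

We prove that polynomially many one-bit rounds suffice on every unknown graph of connectivity at least $100F$ (Theorem 1). To our knowledge, this is the first polynomial worst-case bound under attack for all unknown graphs of connectivity $O(F)$. We deduce that a quantized subgradient method attains the optimal error for strongly convex costs, and an error within a factor two of optimal for general convex costs (Theorem 2).

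The algorithm tries polynomially many sets of agents, one of which is attack-free and dominating. It merges the members of that set into larger and larger clusters that communicate reliably. The main new step lets the clusters select, without any global coordination, almost the same undirected graph among themselves. Each cluster makes only $O(F)$ mistakes, although the attackers may tell every cluster a different story. A message survives $O(\log n)$ hops in this graph with only polynomial dilution. We show that this is always far enough to find clusters that can merge.

Several ingredients are borrowed. Joining the parts of a dominating set by very short paths is an idea of Censor-Hillel, Ghaffari and Kuhn [16], who work without attackers. We also use Mader's argument for finding highly connected subgraphs [17], path packing by multiplicative weights [18], and an eigenvalue bound obtained from an orientation, as in [19].

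Section II gives the model and Section III the algorithm. Section IV proves the main results and Section V concludes. The lemmas are proved in the Appendix.

### B. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $N[v]$ for the set consisting of $v$ and its neighbors. "Polynomial" means at most $n^c$ for an absolute constant $c$. A procedure is polynomial if both its number of rounds and its local computation are polynomial.

## II. Problem Formulation

The agents $V=\{1,\dots,n\}$ are the vertices of an undirected graph $G$. Each knows $n$, an integer $F\ge1$, its own index and the indices of its neighbors. Rounds are synchronous. In each round an agent sends one bit on each of its links, and it knows on which link every incoming bit arrives.

### A. The Uniform Quantizer

The quantizer $Q$ divides $[-\bar L,\bar L]$ into $2^b$ equal intervals and replaces each coordinate by the midpoint of its interval. For $g\in\mathbb R^p$ with $\|g\|\le\bar L$, the vector $Q(g)$ is described by $pb$ bits and

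$$\|Q(g)-g\|\le \sqrt p\,2^{-b}\bar L .$$

### B. Attack Model

An unknown set $\mathcal A$ of at most $F$ agents is adversarial. The other agents are *regular*. The attackers know everything, may collude, and may send arbitrary and different data on their links. A regular agent reads one bit per link per round and reads silence as $0$. Attackers cannot jam a link between two regular agents. They consume its bandwidth through the forged data that it is made to carry.

**Assumption 1.** The graph $G$ is $100F$-vertex-connected.

Thus $n>100F$, and $G-\mathcal A$ is $99F$-connected.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^p$ is compact and convex, with diameter $D$. Each $f_i$ is convex and has subgradients of norm at most $\bar L$ on $\mathcal X$.

As in [1], the objective (1) includes the true costs of the attackers. We write $x^*$ for a minimizer.

## III. Distributed Subgradient Method with One-Bit Links and Attack

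Every step below has a duration and a message format that depend only on $n$ and $F$. Malformed or oversized data are replaced by a default value, and local computations are cut off at a fixed polynomial bound. Attackers therefore cannot change the running time. A step with messages of polynomial length takes polynomially many one-bit rounds.

### A. From Lists to Messages

Consider $G$ together with at most $n$ additional *trusted nodes*, each adjacent to some agents. Trusted nodes have distinct names from a known set of $n$ names. They count as regular, and their neighbors know that they are trusted.

A *posting procedure* is a polynomial procedure in which nodes submit strings of a prescribed polynomial length and every node outputs a polynomial-size list of strings. The lists may contain forgeries. We say that $t$ *reaches* $v$ if, in every call and under every attack, the string submitted by $t$ is in the list of $v$.

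**Lemma 1.** *Given a posting procedure, there is a polynomial procedure, called an exchange, with the following properties. Each node $s$ holds a message $m_s$ of a prescribed polynomial length. Each regular node $t$ outputs, for every name $s$, a string or $\bot$.*

*(a) If $s$ is regular, the output is $m_s$ or $\bot$. If the name $s$ is unused, the output is $\bot$.*

*(b) The output is $m_s$ if there are $2F$ paths from $s$ to $t$ such that all their nodes are regular and reached by $t$, and no agent is interior to two of them.*

*Proof.* See Appendix A. ∎

It remains to construct a posting procedure in which all regular agents reach one another.

### B. Hubs and Solid Sets

Call $R\subseteq V$ *good* if $R\cap\mathcal A=\emptyset$ and $R$ meets $N[v]$ for every $v\in V$.

**Lemma 2.** *A polynomial-size family $\mathcal R$ of subsets of $V$ can be computed from $n$ and $F$ in polynomial time so that, for every $G$ satisfying Assumption 1 and every $\mathcal A$, some $R\in\mathcal R$ is good.*

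*Proof.* See Appendix B. ∎

The agents carry out the construction below for every $R\in\mathcal R$. They never need to learn which sets are good. In the analysis we fix a good $R$.

First, every agent sends its neighbor list to its neighbors. The *view* of $r\in R$ consists of $N[r]$ and the lists that the members of $N[r]$ gave to $r$, including its own. Besides acting as an ordinary agent, $r$ operates an auxiliary vertex $\hat r$, called a *hub*.

For $Z\subseteq R$, put $N(Z)=\bigcup_{r\in Z}N[r]$. The *map* $G_Z$ is the graph on $V\cup\{\hat r:r\in Z\}$ with the following edges, for every $r\in Z$ and $u\in N[r]$:

- the edge $\hat r u$;
- the edge $uw$, for every $w$ that $u$ listed to $r$.

Call $Z$ *solid* if its hubs stay in one component of $G_Z$ after any set of at most $2F$ agents is deleted. Hubs are never deleted. Singletons are solid. Since $G_Z\subseteq G_{Z'}$ for $Z\subseteq Z'$, the union of two intersecting solid sets is solid.

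**Lemma 3.** *Let $Z$ be solid. If all members of $Z$ know $Z$ and its views, they can send bits to one another without error by a polynomial procedure. If some members lack this knowledge and send only zeros as hubs, a member that has it still never decodes a transmitted $0$ as $1$.*

*Proof.* See Appendix C. ∎

### C. The Merging Phase

We maintain a partition of $R$ into solid sets, called *clusters*. Every member of a cluster knows the cluster and all its views. Initially the clusters are singletons.

By Lemma 3, the members of a cluster $Z$ can share everything they receive and run the same deterministic program. They thus simulate one trusted node adjacent to $N(Z)$. The cluster is named after its least member, and its members announce this name to their neighbors. An agent $u\in N(Z)$ talks to $Z$ through the least member of $Z\cap N[u]$.

Lemma 3 works directly on the physical links. The cost of this simulation is therefore one fixed polynomial factor, however many merges have taken place.

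A phase has four steps.

**Step 1 (pointers).** An agent is *private* if it is adjacent to exactly one cluster. Each $u\in N(Z)$ tells $Z$ its neighbor list and whether it is private. Using the listed edges, $Z$ computes a maximum matching between the agents of $N(Z)$ that claim to be private and the agents outside $N(Z)$. For each matched pair $(u,w)$ with $u\in N(Z)$, the cluster tells $u$ to *point* at $w$, and $u$ notifies $w$. A regular agent points at no more than one agent.

**Step 2 (selection).** Each agent $w$ forms a *roster*. It lists the clusters adjacent to $w$ in order of name, followed by the agents that notified $w$ in order of index.

A cluster $Z$ has a *seat* at $w$ in either of two cases:

- $w\in N(Z)$, in which case its own entry in the roster is $Z$;
- its matching contains a pair $(u,w)$, in which case its own entry is $u$ and it communicates with $w$ through $u$.

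It has at most one seat at each $w$. Through each seat it obtains the corresponding roster.

The cluster then makes a forward pass through its seats, in order of $w$. At each seat it selects the first entry after its own, **skipping every agent that it has already selected in this pass**. Cluster entries are never skipped. If no entry remains, it selects nothing. It then makes a separate backward pass, with "before" in place of "after". Let $E_Z$ be the collection of selections from both passes, each recorded with its seat. These stay fixed for the rest of the phase.

**Step 3 (posting).** This step defines the posting procedure of the phase. Put

$$\ell=\lceil 8\ln(2n)\rceil,\qquad M=9^{\ell+1}n^3\ell^3 .$$

Note that $M$ is polynomial. A *weighted list* assigns to strings nonnegative multiples of $1/M$ with sum at most $1$.

The following is done for every possible cluster name $Y$. The cluster $Y$, if it exists, gives weight $1$ to its submitted string. All other clusters start with the empty list. Then, $2\ell$ times:

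1. Every cluster sends its weighted list through all its seats.
2. Every agent $w$ returns, to every entry of its roster, the table of the lists it received from all its entries.
3. Every cluster $Z$ averages the $|E_Z|$ lists shown for its selections and rounds each weight down to a multiple of $1/M$. If $E_Z$ is empty, its list is empty.

The output list of a cluster consists of all strings to which it ever gave positive weight. It sends this list to $N(Z)$. Each agent forwards the lists it received from clusters to its neighbors, and outputs all strings received in these two transmissions. All lists have polynomial size.

**Step 4 (merging).** All exchanges in this step use Lemma 1 with the posting procedure of Step 3.

The clusters first exchange their member sets and views. Let $\mathcal H_X$ consist of $X$ and the clusters whose data $X$ received. Each $X$ then makes up to $n$ attempts, stopping after its first success. An attempt runs as follows.

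1. $X$ computes the largest solid set $\Pi\supseteq X$ that is a union of clusters in $\mathcal H_X$.
2. In one exchange, $X$ announces $\Pi$ and its views. In a second exchange, every cluster acknowledges the announcements it received.
3. If $X$ receives acknowledgments from all other clusters in $\Pi$, it sends the bit $1$ to all members of $\Pi$ by Lemma 3, and $\Pi$ is *committed*. Otherwise it sends $0$, and removes from $\mathcal H_X$ the clusters of $\Pi$ whose acknowledgments are missing.

To compute $\Pi$, start from $\mathcal H_X$. Repeatedly discard a cluster that can be separated from $X$ by at most $2F$ agents in the map of the remaining union. Each test is a maximum-flow computation. No member of a solid union containing $X$ is ever discarded, and the final union is solid.

Finally, $n$ times, the members of each committed set tell one another all the committed sets they know, with their views. The new clusters are the unions of committed sets that are connected by overlaps.

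The next two lemmas show that a phase makes progress. For a regular agent $w$, its *true roster* is its roster with the attackers removed. Each remaining entry represents a cluster, an agent entry representing the one cluster adjacent to that agent. Distinct entries represent distinct clusters, since a cluster has at most one seat at $w$. Let $e_w$ be the set of clusters represented.

Each pair of consecutive entries in a true roster defines a *tie* between the two clusters they represent. The ties form an undirected multigraph on the clusters. Let $d_Z$ be the degree of $Z$ in it. We say that $Z$ *finds* a tie if, at the corresponding seat, it selects the other entry of the pair.

**Lemma 4.** *Suppose there are at least two clusters. Then every cluster $Z$ has $d_Z\ge98F$, finds all but at most $10F$ of its ties, and satisfies $|E_Z|\le d_Z+10F$.*

*Proof.* See Appendix D. ∎

**Lemma 5.** *Suppose there are at least two clusters. After Step 2 there is a set $\mathcal C$ of at least two clusters whose union is solid, and such that every exchange in the phase delivers the messages between all pairs of clusters in $\mathcal C$.*

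*Proof.* See Appendix E. ∎

### D. The Subgradient Iteration

Suppose that each agent $i$ holds a string $m_i$. A *common table* is a vector $(\tilde m_1,\dots,\tilde m_n)$ that is output identically by all regular agents and has $\tilde m_i=m_i$ for every regular $i$.

The agents start from the same $x_1\in\mathcal X$. At iteration $k$, agent $i$ computes a subgradient $g_i(k)$ of $f_i$ at $x_k$. The agents form a common table of the vectors $Q(g_i(k))$. Let $\tilde g_i(k)$ be entry $i$ of the table, projected onto the ball of radius $\bar L$ about the origin. Every regular agent sets

$$x_{k+1}=\Big[x_k-\frac{\alpha_k}{n}\sum_{i=1}^n\tilde g_i(k)\Big]_{\mathcal X}, \tag{2}$$

where $[\cdot]_{\mathcal X}$ is projection onto $\mathcal X$.

## IV. Main Result

**Theorem 1.** *Let Assumption 1 hold. There is a deterministic algorithm, with polynomial local computation, that has the following property under every attack. After a setup of $n^{O(1)}$ one-bit rounds, the agents can form a common table of $B$-bit strings in $O(n^4FB)$ rounds, as often as they wish. The exponent of the setup does not depend on $F$ or $G$.*

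*Proof.* Fix a good $R$. We first check that a phase preserves the required properties of the clusters.

By Lemma 1(a), every view, announcement and acknowledgment accepted in Step 4 is genuine. If $\Pi$ is committed, all its members know its views, so by Lemma 3 all of them decode the bit $1$. If $\Pi$ is not committed, the second part of Lemma 3 shows that none decodes $1$. Each failed attempt shrinks $\mathcal H_X$, so every cluster $X$ commits a set containing itself within $n$ attempts.

Committed sets are solid unions of old clusters, and there are at most $n$ of them. The last part of Step 4 therefore gives each member of $R$ its whole overlap component, with all views. The union of a component is solid. Hence the new clusters form a partition with the required properties, and no old cluster is split.

Suppose now that there are at least two clusters. Take $\mathcal C$ from Lemma 5 and $X\in\mathcal C$. Every cluster of $\mathcal C$ enters $\mathcal H_X$, and its acknowledgments always arrive, so it is never removed. Since the union of $\mathcal C$ is solid, the set committed by $X$ contains it. The number of clusters therefore decreases. After $n$ phases, $R$ is a single cluster.

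The agents run these $n$ phases for every $R\in\mathcal R$. This gives a posting procedure on $G$ itself. For each $R$, every agent hands its string to its cluster, and the cluster returns to its adjacent agents the at most $n$ strings it received. An agent keeps at most $n$ strings for each $R$. When $R$ is good, its single cluster is adjacent to all agents. Hence all regular agents reach one another, whatever happens for the other members of $\mathcal R$.

Any two regular agents are joined by $2F$ internally disjoint paths in $G-\mathcal A$. Lemma 1, applied without trusted nodes, now gives error-free communication between all pairs of regular agents. The agents can thus simulate a complete network with at most $F$ Byzantine members.

On a complete network with $n>3F$, one bit can be broadcast deterministically in $O(F)$ rounds with messages of constant size [20]. All regular agents output the same bit, and it is the sender's bit if the sender is regular. The agents use this protocol to form a common table of their neighbor lists. This completes the setup.

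Let $\tilde G$ consist of the edges listed by both endpoints. All regular agents know $\tilde G$, and $\tilde G-\mathcal A=G-\mathcal A$. For each ordered pair of agents they fix, by the same rule, $2F+1$ internally disjoint paths in $\tilde G$. Such paths exist for every regular pair, and a pair without them uses default messages. For a regular pair at least $F+1$ of the paths avoid $\mathcal A$, so a majority vote delivers a bit in at most $n$ rounds.

A table of $B$-bit strings needs $nB$ broadcasts, which amount to $O(nFB)$ bits for each of the fewer than $n^2$ ordered pairs. The total is $O(n^4FB)$ rounds. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put*

$$\rho=\Big(\frac{2F}{n}+\frac{\sqrt p}{2^{b}}\Big)\bar L .$$

*Then $K$ iterations of (2) take $n^{O(1)}+O(n^4FpbK)$ rounds, and the following hold under every attack.*

*(a) If $f$ is $\mu$-strongly convex and $\alpha_k=2/(\mu(k+1))$, then*
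$$\|x_{K+1}-x^*\|\le\frac\rho\mu+\frac{2\bar L}{\mu\sqrt K}.$$

*(b) If $\alpha_k=D/(\bar L\sqrt K)$ and $\bar x=\frac1K\sum_{k=1}^Kx_k$, then*
$$f(\bar x)-f(x^*)\le\rho D+\frac{\bar LD}{\sqrt K}.$$

*(c) No algorithm, even with unlimited bandwidth and a known graph, can guarantee on all instances a distance below $2F\bar L/(n\mu)$ in case (a), or a gap below $F\bar LD/n$ in case (b).*

*Proof.* The round count follows from Theorem 1. Let $g_k$ and $\tilde g_k$ be the averages of the $g_i(k)$ and of the $\tilde g_i(k)$. Projection onto the ball does not increase the quantization error of a regular agent, and the entry of an attacker is wrong by at most $2\bar L$. Thus $\|\tilde g_k-g_k\|\le\rho$ and $\|\tilde g_k\|\le\bar L$. With $r_k=\|x_k-x^*\|$,

$$r_{k+1}^2\le r_k^2-2\alpha_k\langle g_k,x_k-x^*\rangle+2\alpha_k\rho r_k+\alpha_k^2\bar L^2. \tag{3}$$

For (a), use $\langle g_k,x_k-x^*\rangle\ge\mu r_k^2$ and $2\rho r_k\le\mu r_k^2+\rho^2/\mu$. Then $a_k=r_k^2-\rho^2/\mu^2$ satisfies

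$$a_{k+1}\le\frac{k-1}{k+1}a_k+\frac{4\bar L^2}{\mu^2(k+1)^2}.$$

By induction, $a_{k+1}\le4\bar L^2/(\mu^2(k+1))$ for $k\ge1$, which gives (a).

For (b), use $\langle g_k,x_k-x^*\rangle\ge f(x_k)-f(x^*)$ and $r_k\le D$. Sum (3) over $k$ and apply convexity.

For (c), we use the usual two-instance argument. Take a unit vector $z$ and disjoint sets $A_+,A_-$ of $F$ agents each. Let $\mathcal X$ be the ball of radius $r=2F\bar L/(n\mu)$ about the origin. In instance $\pm$, all agents of $A_+\cup A_-$ have cost $\mp\bar L\langle z,x\rangle$. The others have cost $n\mu\|x\|^2/(2(n-2F))$. All gradients have norm at most $\bar L$, the average cost is $\mu$-strongly convex, and the minimizer is $\pm rz$.

In instance $\pm$, let the attackers be $A_\mp$, and let them run the algorithm with their costs from the other instance. The two executions coincide. The output of an agent outside $A_+\cup A_-$ is therefore at distance at least $r$ from the minimizer in one of them.

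For the convex case, replace the quadratic costs by zero and take the ball of radius $D/2$. The two gaps then add up to $2F\bar LD/n$ at every point. ∎

The bounds in Theorem 2 do not depend on the size of the attack. The quantization term can be made arbitrarily small by spending more rounds on the same one-bit links. Part (b) covers the costs without strong convexity that [1] left open.

The result has two quantitative limitations. It needs connectivity $100F$, whereas $2F+1$ suffices with exponential communication. The exponent of the setup is also large, and we have not tried to reduce it. Theorem 1 is a statement about what is possible in polynomial time, and we report no simulations.

## V. Conclusion

A network of connectivity $\kappa$ cannot support reliable broadcast against $\kappa/2$ attackers, even with unlimited bandwidth and a known topology. We have shown that it withstands $\lfloor\kappa/100\rfloor$ attackers in polynomial time with one-bit links and an unknown topology. The agents can then optimize as accurately as any algorithm can in the strongly convex case. Consuming bandwidth with forged traffic thus lowers the resilience of a network by at most a constant factor. We do not settle whether polynomial time is possible at connectivity exactly $2F+1$.

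## VI. Appendix

### A. Proof of Lemma 1

A *claim* is a statement of the form "bit $j$ of $m_s$ equals $\sigma$". Claims about unused names are false. Put $T=4F\lceil\log_2n\rceil$.

For every claim, each node $t$ keeps counters $c_u$, $u\in V$, initially zero. A *query* is a claim together with a vector in $\{0,\dots,T\}^V$. A query with vector $c$ gives a set $J\subseteq V$ the weight $\sum_{u\in J}2^{c_u}$.

The following is repeated $T$ times. Each node posts all its current queries as one string. Each node then runs a search for every query that occurs in its list, and ignores messages about other queries. In the search for a query, nodes hold sets of agents called *witnesses*.

- Initially $s$ holds the witness $\emptyset$ if the claim is true. No other witness is held.
- For $2n$ steps, each node sends its lightest witness, if it has one, to its neighbors.
- A node that receives $J$ from $u$ acquires $J$ if $u$ is trusted or $u=s$. Otherwise it acquires $J\cup\{u\}$.

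If $t$ ends without a witness for its own query, it rejects the claim. Otherwise it increases $c_u$ by one for every $u$ in its lightest witness.

After the $T$ repetitions, $t$ accepts the claim if it has not rejected it and $\max_uc_u<T/F$. It outputs a string for $s$ if it has accepted exactly one value for each bit, and outputs $\bot$ otherwise. There are polynomially many queries in each list, so the procedure is polynomial.

(a) Consider a false claim about a regular node or an unused name. By induction on the steps, every witness held by a regular node meets $\mathcal A$. Indeed, it either contains a witness held earlier by a regular node or contains the attacker that sent it. If $t$ obtains $T$ such witnesses, some attacker $u$ has $c_u\ge T/F$. The claim is not accepted.

(b) Consider a true claim, and let $\Phi=\sum_u2^{c_u}$. In each repetition, the interior agents of one of the $2F$ paths have total weight at most $\Phi/(2F)$. Every node on that path runs the search. By induction along the path, $t$ obtains a witness of at most that weight.

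Hence each repetition multiplies $\Phi$ by at most $1+1/(2F)$. Initially $\Phi=n$, so at the end

$$c_u\le\log_2n+\frac{T\log_2e}{2F}\le\Big(\frac14+0.73\Big)\frac TF<\frac TF$$

for every $u$. The claim is accepted. ∎

### B. Proof of Lemma 2

We use two published facts, both found in [21, Sections 3 and 8].

1. For every $q$ there is an explicit regular graph on $\mathbb Z_q^2$, of degree bounded by an absolute constant, whose nontrivial normalized eigenvalues have modulus at most $\lambda=0.05$. A fixed power of the Margulis–Gabber–Galil graph will do.
2. In such a graph, a $\tau$-step random walk from a uniform vertex stays in a set of density $\beta$ with probability at most $(\beta+\lambda)^\tau$. If $\beta>6\lambda$, this probability is at least $\beta(\beta-2\lambda)^\tau$.

Let $k=100F$, and let $q$ be the least prime above $n$. For a seed $a=(a_0,a_1)\in\mathbb Z_q^2$, put

$$R_a=\{v\in V:(a_0+a_1v)\bmod q<\lceil q/k\rceil\}.$$

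For a uniform seed, the events $v\in R_a$ are pairwise independent, with a common probability between $1/k$ and $2/k$. Thus $R_a$ avoids $\mathcal A$ with probability at least $0.98$.

For each $v$, the number $|R_a\cap N[v]|$ has mean $\nu\ge1$ and variance at most $\nu$. By the second-moment inequality, it is positive with probability at least $\nu/(1+\nu)\ge1/2$.

Let $\tau=\lceil2\log_2n\rceil$. For every $\tau$-step walk, put in $\mathcal R$ the union of the sets $R_a$ over the seeds visited. There are polynomially many walks. A random walk gives a good set with probability at least

$$0.98\cdot0.88^\tau-n\cdot0.55^\tau .$$

This is positive, because $1.6^\tau\ge n^{1.3}$ and $n>100$. ∎

### C. Proof of Lemma 3

Give agents capacity one and hubs infinite capacity. No two hubs are adjacent, so solidity and the max-flow min-cut theorem give $2F+1$ paths in $G_Z$ between any two hubs, no two sharing an agent. All members that know the views compute the same paths.

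At every agent $u\in N(Z)$ on a path, insert a detour $u,\hat r,u$, where $r$ is the least member of $Z\cap N[u]$. Every edge of $G_Z$ between two agents has an endpoint in $N(Z)$. The resulting walk therefore has at most three agents between consecutive hubs. It uses no new agents.

Each hub-to-hub segment is thus carried by a sequence of at most five physical agents, counting the operators of the two hubs. Reserve a time slot for every sequence of at most five agents. In that slot, the first agent sends a bit, which is $0$ unless it is using the slot. Each later agent passes on what it received from the previous one. It uses $0$ if the previous agent is neither itself nor a neighbor.

Use separate slots for each name of a set, sender, recipient, path number and segment number. There are polynomially many slots, and only the hubs need to know the paths.

Each hub forwards along the walk the bit it received, and the recipient takes a majority. At least $F+1$ paths contain no attacker. Their edges are real, since regular agents list only true neighbors, and their hubs are operated by regular agents. These paths deliver the transmitted bit. If that bit is $0$, they still deliver $0$ when some hubs send only zeros. ∎

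### D. Proof of Lemma 4

*The degree.* Let $U=N(Z)\setminus\mathcal A$, and let $U'$ be the set of regular agents adjacent to some other cluster. Each set has at least $99F$ elements. Since $R$ is good, $U\cup U'=V\setminus\mathcal A$. Put $j=|U\cap U'|$.

The edges of $G$ between $U\setminus U'$ and $U'\setminus U$ contain a matching of size at least $99F-j$. Otherwise, by König's theorem, they have a vertex cover of size less than $99F-j$. Deleting this cover and $U\cap U'$ removes fewer than $99F$ agents and leaves a vertex on each side. This disconnects $G-\mathcal A$, a contradiction.

All these edges are available to $Z$ in Step 1. Its maximum matching therefore contains at least $98F-j$ pairs $(u,w)$ of regular agents. The endpoints $w$ of these pairs, together with the $j$ agents of $U\cap U'$, are distinct regular agents with $Z\in e_w$ and $|e_w|\ge2$. Each contributes a tie at $Z$. Hence $d_Z\ge98F$.

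*The selections.* Call a seat of $Z$ at $w$ *dirty* if $w$ is an attacker or the own entry of $Z$ there is an attacker. Call it *clean* otherwise. There are at most $2F$ dirty seats. At a clean seat, $Z$ receives the actual roster of $w$. Every tie at $Z$ corresponds to a different pair consisting of a clean seat and a direction.

Consider one pass. At a clean seat, $Z$ selects the next entry of the true roster, or nothing if there is none, except in two cases.

1. It selects an attacker. This happens at most $F$ times, because no agent is selected twice in a pass.
2. The next entry of the true roster is a regular agent $u'$ that was already selected. This agent points only at $w$, so it appears in the roster of no other clean seat. It was therefore selected at a dirty seat. Different seats in this case have different agents $u'$, so there are at most $2F$ of them.

Counting the dirty seats too, each pass has at most $5F$ exceptional seats. Over both passes, $Z$ misses at most $10F$ ties and makes at most $10F$ selections that are not ties. ∎

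### E. Proof of Lemma 5

*A symmetric core.* Call a tie *mutual* if both its clusters find it. By Lemma 4, the number of mutual ties is at least

$$\sum_Z\Big(\frac{d_Z}2-10F\Big)>\sum_Z\frac{d_Z+10F}3,$$

where the inequality holds because $d_Z>80F$.

In the multigraph of mutual ties, repeatedly delete a cluster $Z$ that has fewer than $(d_Z+10F)/3$ remaining ties. By the inequality above, this cannot delete every cluster. Call the remaining multigraph the *core*. Its degrees $\delta_Z$ satisfy

$$\delta_Z\ge\frac{|E_Z|}3,\qquad 36F\le\delta_Z\le2n. \tag{4}$$

Let $W$ be the transition matrix of the simple random walk on the core. Fix a core cluster $X$, put $\theta=1/(2n\ell)$, and define

$$\mathcal B=\{Z:W^j(X,Z)\ge\theta\text{ for some }0\le j\le\ell\}.$$

By a union bound, the walk from $X$ stays in $\mathcal B$ for $\ell$ steps with probability at least $1-n\ell\theta=1/2$.

*The clusters of $\mathcal B$ reach one another.* Let $Y\in\mathcal B$. In the part of Step 3 for the name $Y$, let $h_j(Z)$ be the weight that $Z$ gives to the string of $Y$ after $j$ iterations. A tie that is found delivers the true list of the cluster at its other end, and all other weights are nonnegative. By (4), every core cluster satisfies

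$$h_{j+1}(Z)\ge\frac13\sum_{Z'}W(Z,Z')h_j(Z')-\frac1M .$$

By induction, $h_j(Z)\ge3^{-j}W^j(Z,Y)-j/M$, under every attack.

If $Z\in\mathcal B$, reversibility and (4) give $W^i(Z,X)=W^i(X,Z)\,\delta_X/\delta_Z\ge\theta/n$ for some $i\le\ell$. Hence $W^j(Z,Y)\ge\theta^2/n$ for some $j\le2\ell$. For this $j$,

$$h_j(Z)\ge\frac{9^{-\ell}}{4n^3\ell^2}-\frac{2\ell}M=\frac{9^{-\ell}}{n^3\ell^2}\Big(\frac14-\frac29\Big)>0.$$

So $Y$ reaches $Z$. By the last part of Step 3, it also reaches the regular agents of $N(Z)$ and their regular neighbors.

*The set $\mathcal B$ has a dense part.* For a nonempty set $\mathcal C$ of clusters, define

$$\omega(\mathcal C)=\sum_{w\notin\mathcal A}\max\{|e_w\cap\mathcal C|-1,\,0\}.$$

The ties of one roster form a path, so at most $\omega(\mathcal C)$ ties have both ends in $\mathcal C$. We claim that some nonempty $\mathcal C\subseteq\mathcal B$ satisfies

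$$\omega(\mathcal C)>4F(|\mathcal C|-1). \tag{5}$$

Suppose not. Then every nonempty subset of $\mathcal B$ contains a cluster with fewer than $8F$ core ties inside that subset. Remove such clusters one at a time, orienting the ties away from the cluster removed. This orients the core ties inside $\mathcal B$ with out-degrees $o_Z\le8F\le\delta_Z/4$.

Let $A$ be the adjacency matrix of the core restricted to $\mathcal B$, and let $\Delta=\operatorname{diag}(\delta_Z)_{Z\in\mathcal B}$. Apply $2|y_Zy_{Z'}|\le2y_Z^2+\frac12y_{Z'}^2$ to each tie oriented from $Z$ to $Z'$. For every vector $y$ this gives

$$|y^TAy|\le\sum_Z\Big(2o_Z+\frac{\delta_Z-o_Z}2\Big)y_Z^2\le\frac78\sum_Z\delta_Zy_Z^2 .$$

Thus $\|\Delta^{-1/2}A\Delta^{-1/2}\|\le7/8$. The probability that the walk from $X$ stays in $\mathcal B$ for $\ell$ steps is then

$$\big((\Delta^{-1}A)^\ell\mathbf 1\big)_X\le\Big(\frac78\Big)^\ell\Big(\frac{\sum_{Z\in\mathcal B}\delta_Z}{\delta_X}\Big)^{1/2}\le n\Big(\frac78\Big)^\ell<\frac12 .$$

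This is a contradiction, and the claim follows.

*A minimal dense part is highly connected.* Let $\mathcal C\subseteq\mathcal B$ be a minimal nonempty set satisfying (5). Singletons do not satisfy (5), so $|\mathcal C|\ge2$. Split $\mathcal C$ into nonempty parts $\mathcal C_1,\mathcal C_2$. By minimality, the number of regular agents $w$ for which $e_w$ meets both parts is

$$\omega(\mathcal C)-\omega(\mathcal C_1)-\omega(\mathcal C_2)>4F. \tag{6}$$

Let $\Gamma$ be the graph formed by the clusters of $\mathcal C$ and their clean seats, where a seat contributes the edge $Zw$ or the path $Z,u,w$. Each $w$ counted in (6) gives a path in $\Gamma$ from $\mathcal C_1$ to $\mathcal C_2$. Its interior consists of $w$ and at most two agents pointing at $w$.

A regular agent lies on at most two of these paths: its own, and that of the one agent it points at. Deleting $2F$ agents therefore leaves one of the paths intact. Since the split was arbitrary, no set of at most $2F$ agents separates the clusters of $\mathcal C$ in $\Gamma$.

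Each cluster of $\mathcal C$ is solid, and each edge of $\Gamma$ corresponds to an edge in the map of the union of $\mathcal C$. Hence that union is solid.

Finally, by the max-flow min-cut theorem, any two clusters of $\mathcal C$ are joined in $\Gamma$ by $2F+1$ paths that share no agent. Every node of $\Gamma$ is regular and, because $\mathcal C\subseteq\mathcal B$, is reached by every cluster of $\mathcal C$. Lemma 1(b) shows that every exchange in the phase succeeds within $\mathcal C$. ∎
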